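# A direct proof of the formula for the biconjugate of a maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzpatrick and Simons proved that $(f\vee g)^{**}=f^{**}\vee g^{**}$ on the bidual of a Banach space whenever the proper convex lower semicontinuous functions $f$ and $g$ satisfy the Attouch–Brézis constraint qualification. We give a short proof under the same hypotheses, starting from the Hahn–Banach and Baire theorems. It uses no minimax theorem, no Fenchel duality theorem and no formula for a first conjugate. Their formula for $(f\vee g)^*$ follows as a consequence.

## Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and we regard $E$ as a subspace of its bidual $E^{**}$. For $f\colon E\to\mathbb R\cup\{\infty\}$, put
$$\operatorname{dom}f:=\{x\in E\colon f(x)<\infty\},\qquad \operatorname{epi}f:=\{(x,a)\in E\times\mathbb R\colon f(x)\le a\}.$$
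As in [6], $\mathcal{PCLSC}(E)$ denotes the class of such functions that are convex, lower semicontinuous and proper (that is, $\operatorname{dom}f\ne\emptyset$). The *conjugate* and *biconjugate* of $f$ are
$$f^*(x^*):=\sup_{x\in E}\big[\langle x,x^*\rangle-f(x)\big]\quad(x^*\in E^*)\qquad\text{and}\qquad f^{**}:=(f^*)^*\ \text{ on }E^{**}.$$
The symbol $\vee$ denotes the pointwise maximum. The *Attouch–Brézis constraint qualification* for $f,g\in\mathcal{PCLSC}(E)$ is the condition that
$$Y:=\bigcup_{\lambda>0}\lambda(\operatorname{dom}f-\operatorname{dom}g)\quad\text{is a closed subspace of }E.\tag{$\mathcal{AB}$}$$
The main result of Fitzpatrick and Simons ([6], Theorem 6) is that $(\mathcal{AB})$ implies
$$(f\vee g)^{**}=f^{**}\vee g^{**}\ \text{ on }E^{**}.\tag{0.1}$$
They also showed, by an example in $c_0$, that $(\mathcal{AB})$ cannot simply be replaced by $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$. We give a new proof of their result in Theorem 4.

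The proof in [6] first computes $(f\vee g)^*$. It uses Fan's minimax theorem, a division into three cases, and the theorem of Attouch and Brézis [1] that, under $(\mathcal{AB})$,
$$(f+g)^*(w^*)=\min_{u^*+v^*=w^*}\big[f^*(u^*)+g^*(v^*)\big]\quad(w^*\in E^*).\tag{0.2}$$
Boţ and Wanka [4] later derived (0.1) from a description of $\operatorname{epi}(f\vee g)^*$, and Zălinescu [12] gave a much simpler proof than the original as part of a calculus of biconjugates. See also Boţ and Grad [3].

To our knowledge, the earlier proofs all pass through a duality formula for a first conjugate. The shortest route of this kind that we know from the literature has four steps:

1. Establish (0.2). This can be done by an open mapping argument followed by the construction of a dual solution (see [11], Sections 2.7 and 2.8).
2. Deduce that $(f+g)^{**}=f^{**}+g^{**}$.
3. Show by a minimax or multiplier argument that $(f\vee g)^*=\min_{\lambda\in[0,1]}(\lambda f+(1-\lambda)g)^*$, where $0f$ means the indicator function of $\operatorname{dom}f$.
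4. Conjugate again, with separate attention to $\lambda=0$ and $\lambda=1$, where these indicator functions need not be lower semicontinuous.

Of these steps we retain only the open mapping argument, which is proved in full in Lemma 3. The rest is replaced by the following observation. Two convex subsets of $E$ whose weak\* closures meet in $E^{**}$ contain points $x$ and $y$ that are arbitrarily close in norm. We apply this to subsets of sublevel sets of $f$ and $g$. Condition $(\mathcal{AB})$ then lets us move $x$ and $y$ to a single point $z$ by a convex combination, and evaluating at $z$ gives (0.1).

The ingredients are classical. Lemma 2 is the familiar description of $f^{**}$ as a weak\* lower semicontinuous hull (see [9]). Lemma 3 is a case of the open mapping theorem of Robinson [8] and Ursescu [10], and we prove it by Banach's iteration in the convex series form due to Jameson [7]. The passage from weak to norm approximation is Mazur's. Correcting an approximate solution by a convex combination is a standard device for obtaining error bounds (see [8] and [2]). Our contribution is to combine these into a direct proof of (0.1).

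The last section, which is not needed for Theorem 4, recovers the formula of [6] for $(f\vee g)^*$ from (0.1).

Apart from Baire's theorem, we quote only the following two forms of the Hahn–Banach theorem (see [5], Chapter I).

**Theorem 1.** *Let $X$ be a real Hausdorff locally convex space.*

(a) *If $A\subset X$ is nonempty and convex and $0\notin\overline A$, then some continuous linear functional is $\ge1$ on $A$.*

(b) *Every proper convex lower semicontinuous function $X\to\mathbb R\cup\{\infty\}$ is the supremum of its continuous affine minorants.*

In particular, (b) shows that
$$f\in\mathcal{PCLSC}(E)\quad\Longrightarrow\quad f^*\in\mathcal{PCLSC}(E^*)\ \text{ and }\ f^{**}=f\text{ on }E.\tag{0.3}$$

## The biconjugate of a maximum

**Lemma 2.** *Let $f\in\mathcal{PCLSC}(E)$, $t^{**}\in E^{**}$ and $f^{**}(t^{**})<\alpha\in\mathbb R$. Then $t^{**}$ lies in the weak\* closure of $\{x\in E\colon f(x)<\alpha\}$.*

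*Proof.* Give $E^{**}$ the weak\* topology, and let $\varphi$ be the function whose epigraph is the closure of $\operatorname{epi}f$ in $E^{**}\times\mathbb R$. It suffices to show that $\varphi=f^{**}$. Since $\operatorname{epi}f^{**}$ is closed and contains $\operatorname{epi}f$, we have $\varphi\ge f^{**}>-\infty$, so Theorem 1(b) applies to $\varphi$. If $x^*\in E^*$, $c\in\mathbb R$ and $x^*-c\le\varphi$, then $x^*-c\le f$ on $E$. Thus $c\ge f^*(x^*)$, and so $x^*-c\le f^{**}$. Hence $\varphi\le f^{**}$. ▌

**Lemma 3.** *Let $f,g\in\mathcal{PCLSC}(E)$ satisfy $(\mathcal{AB})$. Then there exists $M>0$ such that $P-Q$ is a neighborhood of $0$ in $Y$, where*
$$P:=\{x\in E\colon \|x\|\vee f(x)\le M\}\quad\text{and}\quad Q:=\{x\in E\colon \|x\|\vee g(x)\le M\}.$$

*Proof.* Since $0\in Y$, there exists $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$. Take $M>\|x_0\|\vee f(x_0)\vee g(x_0)$ and put $K:=P-Q\subset Y$. If $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$ then, for all small $s>0$,
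$$s(x-y)=\big[(1-s)x_0+sx\big]-\big[(1-s)x_0+sy\big]\in K.$$
So the closed convex symmetric set $\overline K\cap(-\overline K)$ is absorbing in the Banach space $Y$. By Baire's theorem, there is an open ball $U$ of $Y$, centered at $0$, such that $2U\subset\overline K\subset K+U$.

Given $u_0\in U$, choose successively $p_n\in P$, $q_n\in Q$ and $u_n\in U$ with $2u_{n-1}=p_n-q_n+u_n$. As $P$ and $Q$ are bounded, closed and convex, and $E$ is complete,
$$u_0=\sum_{n\ge1}2^{-n}p_n-\sum_{n\ge1}2^{-n}q_n\in P-Q.$$
Thus $U\subset P-Q$. ▌

**Theorem 4.** *Let $f,g\in\mathcal{PCLSC}(E)$ satisfy $(\mathcal{AB})$. Then*
$$(f\vee g)^{**}=f^{**}\vee g^{**}\ \text{ on }E^{**}.$$

*Proof.* The inequality "$\ge$" holds because biconjugation preserves order. For "$\le$", let $t^{**}\in E^{**}$ and $w^*\in E^*$, and let $\alpha,\beta\in\mathbb R$ satisfy $\alpha>f^{**}(t^{**})\vee g^{**}(t^{**})$ and $\beta<\langle w^*,t^{**}\rangle$. It is enough to prove that
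$$(f\vee g)^*(w^*)\ge\beta-\alpha,\tag{4.1}$$
since letting $\beta\to\langle w^*,t^{**}\rangle$ and taking the supremum over $w^*$ then gives $(f\vee g)^{**}(t^{**})\le\alpha$.

Consider the convex sets
$$C:=\{x\in E\colon f(x)<\alpha,\ \langle x,w^*\rangle>\beta\}\quad\text{and}\quad D:=\{y\in E\colon g(y)<\alpha\}.$$
The inequality $w^*>\beta$ defines a weak\* neighborhood of $t^{**}$, so Lemma 2 shows that $t^{**}$ lies in the weak\* closure of both sets. It follows that $0$ lies in the *norm* closure of $D-C$. Otherwise, Theorem 1(a) would give $x^*\in E^*$ with $\langle y-x,x^*\rangle\ge1$ for all $x\in C$ and $y\in D$, and letting $x$ and $y$ tend weak\* to $t^{**}$ would give $0\ge1$.

Take $M$, $P$ and $Q$ from Lemma 3, and let $\varepsilon>0$. Since $D-C\subset Y$, this set meets $\varepsilon(P-Q)$. So $y-x=\varepsilon(p-q)$ for some $x\in C$, $y\in D$, $p\in P$ and $q\in Q$, and we can put
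$$z:=\frac{x+\varepsilon p}{1+\varepsilon}=\frac{y+\varepsilon q}{1+\varepsilon}.\tag{4.2}$$
Apply the convexity of $f$ to the first expression and the convexity of $g$ to the second. This gives $(1+\varepsilon)(f\vee g)(z)\le\alpha+\varepsilon M$. Also, $(1+\varepsilon)\langle z,w^*\rangle\ge\beta-\varepsilon M\|w^*\|$. Therefore
$$(f\vee g)^*(w^*)\ge\langle z,w^*\rangle-(f\vee g)(z)\ge\frac{\beta-\alpha-\varepsilon M(\|w^*\|+1)}{1+\varepsilon},$$
and (4.1) follows on letting $\varepsilon\to0$. ▌

**Remark 5.** The same point $z$ also gives the known formula $(f+g)^{**}=f^{**}+g^{**}$ under $(\mathcal{AB})$. Define $C$ with a level $\alpha_1>f^{**}(t^{**})$ and $D$ with a level $\alpha_2>g^{**}(t^{**})$. Then (4.2) gives $(1+\varepsilon)(f+g)(z)\le\alpha_1+\alpha_2+2\varepsilon M$, and "$\le$" follows as above. The inequality "$\ge$" comes from the trivial estimate $(f+g)^*(u^*+v^*)\le f^*(u^*)+g^*(v^*)$.

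## The conjugate of a maximum

For $f,g\in\mathcal{PCLSC}(E)$ and $w^*\in E^*$, Fitzpatrick and Simons define
$$(f^*\underset{0}{\wedge}g^*)(w^*):=\sup_{\delta>0}\,\inf\big[\rho f^*(u^*)+\sigma g^*(v^*)\big],$$
where the infimum is over all $\rho,\sigma>0$ and $u^*,v^*\in E^*$ such that $\rho+\sigma=1$ and $\|\rho u^*+\sigma v^*-w^*\|<\delta$. The next result contains Theorems 2 and 12 of [6]. The approach through epigraphs is in the spirit of [4], and the final appeal to (0.3) is as in [6].

**Theorem 6.** *Let $f,g\in\mathcal{PCLSC}(E)$ and $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Then (0.1) is equivalent to*
$$(f\vee g)^*=f^*\underset{0}{\wedge}g^*\ \text{ on }E^*.\tag{6.1}$$
*In particular, (6.1) holds if $f$ and $g$ satisfy $(\mathcal{AB})$.*

*Proof.* Write $h:=f^*\underset{0}{\wedge}g^*$. The definition of $h$ says that $\operatorname{epi}h$ is the norm closure of
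$$\bigcup_{0<\rho<1}\big[\rho\operatorname{epi}f^*+(1-\rho)\operatorname{epi}g^*\big].$$
Both epigraphs are nonempty and convex, so
$$\operatorname{epi}h=\overline{\operatorname{co}}\,(\operatorname{epi}f^*\cup\operatorname{epi}g^*).\tag{6.2}$$
The closed convex set $\operatorname{epi}(f\vee g)^*$ contains $\operatorname{epi}f^*$ and $\operatorname{epi}g^*$. Hence $-\infty<(f\vee g)^*\le h\le f^*$, and so $h\in\mathcal{PCLSC}(E^*)$.

For $t^{**}\in E^{**}$, take the supremum of the continuous linear functional $(w^*,a)\mapsto\langle w^*,t^{**}\rangle-a$ over each side of (6.2). This gives $h^*=f^{**}\vee g^{**}$. Thus (0.1) says that $(f\vee g)^*$ and $h$ have the same conjugate. By (0.3), applied in $E^*$, this happens exactly when they are equal. The last assertion follows from Theorem 4. ▌
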